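\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tQ}{\widetilde{Q}}

\title{\textbf{Robustness Begins Where Linear Separability Ends:\\
A Sharp Sample-Size Threshold for Max-Margin ReLU Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frei, Vardi, Bartlett and Srebro proved that on a mixture of $k$ nearly orthogonal Gaussian clusters in $\reals^d$, margin maximization makes two-layer ReLU networks vulnerable to perturbations of norm $O(\sqrt{d/k})$, although robustness at radius $\Omega(\sqrt d)$ is possible. They conjectured that this persists when the data is not linearly separable. We disprove the conjecture. For balanced classes and noise variance $\sigma^2$, max-margin networks undergo a sharp transition at $n=\exp(d/(2k\sigma^2))$ examples, the size at which the sample stops being linearly separable. Below it they are non-robust however wide they are. Above it, for the values of $k$ and $\sigma$ considered by Frei et al., every max-margin network of width $m$ has robustness radius of order $\sqrt{d\min\{m,k\}/k}$, the best possible for its width. When $k\sigma^2$ is of order $d$, polynomially many examples suffice: for $k=d$ and $\sigma=1$, the radius of wide max-margin networks is at least of order $d^{1/4}$, and norm-constrained loss minimization attains the optimal order $\sqrt d$. No adversarial training, extra supervision or change of activation is involved.
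\end{abstract}

\section{Introduction}

Training a homogeneous network with the logistic or exponential loss implicitly maximizes its margin in parameter space \cite{LL20,JT20}. This bias has been proposed as a cause of adversarial examples \cite{VYS22,FVBS23}. The clearest evidence is due to Frei, Vardi, Bartlett and Srebro \cite{FVBS23}. Their data comes from $k$ Gaussian clusters with covariance $\sigma^2I_d$ and nearly orthogonal means of norm $\sqrt d$. A small ReLU network can classify such data robustly at radius $\Omega(\sqrt d)$. Yet every KKT point of the max-margin problem, and in particular every global optimum, is fooled at radius $O(\sqrt{d/k})$, regardless of its width.

This suggests that scale cannot produce robustness as long as the learning rule stays the same. But the theorem of \cite{FVBS23} has two restrictions: the sample size is bounded above, and there are few enough clusters for the data to be linearly separable. Its authors describe removing the first as a difficult problem, and conjecture that the second is unnecessary \cite[Sections 4 and 5]{FVBS23}.

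We show that neither restriction can be removed, because beyond them the same bias \emph{produces} robustness. For balanced classes the change occurs at the sample size
\[
n_*=\exp\Big(\frac{d}{2k\sigma^2}\Big),
\]
which is also where the sample stops being linearly separable. Our contributions are as follows.
\begin{itemize}
\item For $n\le n_*^{1-\epsilon}$, every wide max-margin network is fooled by a universal perturbation of norm $O(\sqrt{d/k})$ (Theorem~\ref{thm:below}).
\item For $n\ge n_*^{1+\epsilon}$ and $k\sigma\le\sqrt d$, every max-margin network of width $m$ is robust at radius of order $\sqrt{d\min\{m,k\}/k}$, as long as $\sigma\sqrt{\ln n}$ is small compared with this radius (Theorem~\ref{thm:above}). No network of width $m$ does better (Proposition~\ref{prop:width}). Thus width is of no help below the threshold and is used optimally above it. For $m\ge k$, the radius jumps by a factor of order $\sqrt k$.
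\item When $k\sigma^2$ is of order $d$, polynomially many examples are enough. For $k=d$ and $\sigma=1$, the conjecture predicts adversarial perturbations of norm $O(1)$, whereas wide max-margin networks resist those of norm $d^{1/4}$. Minimizing the exponential loss under a norm constraint gives the optimal radius $\Omega(\sqrt d)$ with exponentially small robust error (Theorem~\ref{thm:reg}).
\end{itemize}
In any fixed direction, the training noise reaches only about $\sigma\sqrt{2\ln n}$, which is $\sqrt{d/k}$ at the threshold. The radii above are polynomially larger. They are also not forced by fitting the sample, since near the threshold non-robust networks of constant width still fit it.

Section~\ref{sec:prelim} describes the setting. Sections~\ref{sec:below} and~\ref{sec:above} treat the two sides of the threshold and outline the arguments, and Section~\ref{sec:disc} lists what remains open. Full proofs are in the appendix.

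\subsection*{Related work}

\paragraph{Implicit bias and robustness.}
Vardi, Yehudai and Shamir \cite{VYS22} proved non-robustness of KKT points on nearly orthogonal training points, and \cite{FVBS23} extended this to test points from clusters. Li, Pan, Lyu and Li \cite{LPLL25} showed that gradient descent averages the cluster means of each class, assuming $d=\Omega(k^{10})$ and $n\le\exp(O(\log^2d))$. The positive results we know of for this model change the learning problem. Min and Vidal \cite{MV24,MV25} replace ReLU by a polynomial ReLU, and \cite{LPLL25} reveals the cluster identities to the learner. We keep the network, the labels and the max-margin problem of \cite{FVBS23}.

\paragraph{Data, width and noise.}
Schmidt et al.\ \cite{SSTTM18} showed that $\ell_\infty$-robust learning can require more data than standard learning, for every algorithm. Our threshold belongs to a specific learning rule: for small $\sigma$, nearest neighbors is already robust with $\tilde O(k)$ examples \cite{FVBS23}. The law of robustness \cite{BLN21,BS21} says that smooth interpolation needs large models. Proposition~\ref{prop:width} is an elementary bound of this type, using a projection argument as in \cite{BLN21}; what is new is that margin maximization attains it. Input noise has long been viewed as a regularizer \cite{Bis95}, and Lemma~\ref{lem:shift} uses the change of measure behind randomized smoothing \cite{CRK19,LCWC19}. Given test error $1/n$, that method certifies a smoothed classifier at radius about $\sigma\sqrt{2\ln n}$. Our bounds concern the network itself, at much larger radii. We also use the view of two-layer networks as mixtures of neurons \cite{Bac17}, and the sampling argument of Schapire et al.\ \cite{SFBL98}.

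\section{Preliminaries}\label{sec:prelim}

Let $\phi(t)=\max\{0,t\}$. A network of width $m$ is $\cn_\theta(x)=\sum_{l=1}^mv_l\phi(w_l\cdot x+b_l)$, and $\norm\theta$ is the Euclidean norm of all its parameters. Given a sample $(x_i,y_i)_{i=1}^n$, a \emph{max-margin network} is a global minimizer of
\begin{equation}\label{eq:mm}
\min_\theta\ \tfrac12\norm\theta^2\qquad\text{s.t.}\qquad y_i\cn_\theta(x_i)\ge1\quad\text{for all }i\in[n].
\end{equation}
Such a network maximizes the \emph{normalized margin} $\min_iy_i\cn_\theta(x_i)/\norm\theta^2$, and is a KKT point of \eqref{eq:mm} \cite{LL20}. Gradient flow that reaches a small loss converges in direction to some KKT point \cite{LL20,JT20}.

Examples are i.i.d. Each is obtained by drawing $j\in[k]$ uniformly and setting $x=\mu_j+\sigma\xi$ and $y=y^{(j)}\in\{\pm1\}$, where $\xi$ is a standard Gaussian vector in $\reals^d$. Let $G$ be the $k\times k$ matrix with entries $\mu_i\cdot\mu_j/d$. The following is in force throughout.

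\begin{assumption}\label{ass}
The number $k$ is a multiple of $4$, and half of the clusters have each label. Moreover, $\norm{G-I}_\op\le1/\sqrt k$ and $0<\sigma\le\sqrt{d/k}$.
\end{assumption}

The condition on $G$ holds for any $k\le d$ orthogonal means of norm $\sqrt d$. It also holds with high probability for $k\le c\sqrt d$ random means on the sphere of radius $\sqrt d$.

The \emph{robust error} at radius $r$ is
\[
\Err_r(\cn)=\Pr_{(x,y)}\big[\exists z:\ \norm z\le r,\ y\cn(x+z)\le0\big].
\]
In line with \cite{FVBS23}, we call a network \emph{$\rho$-robust} if $\Err_r=o(1)$ whenever $r=o(\rho)$. Our results are stated in terms of
\[
M=\min\{m,k\}\qquad\text{and}\qquad R=\frac{\sigma\sqrt{2\ln n}}{\sqrt{d/k}}=\sqrt{\frac{\ln n}{\ln n_*}} .
\]
The ratio $R$ compares the reach of the noise with the linear margin of the cluster means. It determines whether the sample is linearly separable (see Appendix~\ref{app:sep}).

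\begin{lemma}\label{lem:sep}
For every $\epsilon\in(0,1)$ there is $C$ such that the following holds for $k\ge C$. If $R\le1-\epsilon$, the sample is linearly separable with probability at least $1-n^{-\epsilon/2}$. If $R\ge1+\epsilon$ and $n\ge d^C$, then with probability at least $1-1/n$ no affine function separates it.
\end{lemma}

\section{Non-robustness below the threshold}\label{sec:below}

For max-margin networks, the vulnerability found in \cite{FVBS23} lasts up to the separability threshold.

\begin{theorem}\label{thm:below}
For all $\epsilon,\delta\in(0,1)$ there is $C$ such that the following holds if $R\le1-\epsilon$, $M\ge C$ and $n\ge Ck(1+\sigma^2)$. With probability at least $1-\delta$ over the sample, every max-margin network $\cn_\theta$ of width $m$ admits a vector $z$ with $\norm z\le C\sqrt{d/k}$ such that $\cn_\theta(x+z)$ has the same sign for a $1-\delta$ fraction of test inputs $x$. In particular,
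\[
\Err_{C\sqrt{d/k}}(\cn_\theta)\ge\tfrac12-\delta .
\]
\end{theorem}

Up to sign, the vector $z$ does not depend on the sample or the network. The theorem of \cite{FVBS23} covers all KKT points, but requires $n\le d^{\ln(d)/4}$.

\subsection{Proof idea}

Translate the two classes toward each other until their means coincide. This moves each point by about $\sqrt{d/k}$. We compute the largest average margin $\gamma_*$ that a normalized network can have on this \emph{equalized} distribution. On a separable sample, adding a linear component to the neurons gives a margin strictly above $\gamma_*$. A max-margin network therefore loses a constant fraction of its margin under the translation, so its neurons are strongly correlated with that direction. By optimality these correlations cannot cancel, and a constant multiple of the translation dominates the output. See Appendix~\ref{app:below}.

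\section{Robustness above the threshold}\label{sec:above}

We start with the limit that width places on any network.

\begin{proposition}\label{prop:width}
Every network $\cn$ of width $m$ has $\Err_r(\cn)\ge1/4$ for $r=3\sqrt{dM/k}$.
\end{proposition}

Call a network of width $m$ \emph{near-optimal} if its normalized margin is at least $1-R/\sqrt M$ times the largest normalized margin attainable with $M$ neurons. Max-margin networks are near-optimal. The following is our main result.

\begin{theorem}\label{thm:above}
For every $\epsilon\in(0,1)$ there is $C$ such that the following holds if $R\ge1+\epsilon$ and $n\ge d^C$. With probability at least $1-3/n$ over the sample, every near-optimal network $\cn_\theta$ of width $m$ satisfies, for all $r\ge0$,
\[
\Err_r(\cn_\theta)\le C\,\frac{r+\sigma\sqrt{\ln n}}{\rho},\qquad\text{where}\qquad
\rho=\sqrt{\frac{dM}{k}}\cdot\min\Big\{1,\Big(\frac{\ln n}{M}\Big)^{1/4}\Big\}.
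\]
If $M\ge CR^2$, then on the same event \eqref{eq:mm} is feasible and $\Err_0(\cn_\theta)\le n^{-7/8}$.
\end{theorem}

If $k\sigma\le\sqrt d$, then $\ln n\ge\ln n_*\ge k/2$, so $\rho$ matches Proposition~\ref{prop:width} up to a constant. The assumptions of \cite{FVBS23} imply $k\sigma\le\sqrt d$.

\begin{example}[The upper bound on $n$ in \cite{FVBS23} is necessary]
Take orthogonal means, $\sigma=1$, $k=\Theta(\sqrt d/\ln^2d)$ and $m\ge k$. This distribution satisfies the assumptions of \cite{FVBS23}. With $n=e^{0.49d/k}$ examples, every max-margin network is fooled at radius $\tilde O(d^{1/4})$. With $n=e^{0.51d/k}$ examples, and for all larger $n=e^{o(d)}$, every max-margin network is $\sqrt d$-robust.
\end{example}

\begin{example}[The conjecture fails with polynomially many examples]\label{ex:conj}
Take $k=d$ orthogonal means, $\sigma=1$, $m\ge d$ and $n=d^C$. This sample size is within the range allowed in \cite[Theorem 4.2]{FVBS23}. The conjectured extension of that theorem would flip the output on almost every test point with a perturbation of norm $O(1)$. Instead $\rho=(d\ln n)^{1/4}$, so every max-margin network has $\Err_{d^{1/4}}=o(1)$.
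\end{example}

Theorem~\ref{thm:above} applies to more than exact optima. Suppose $M\ge CR^2$.
\begin{itemize}
\item Minimizers of the logistic loss with sufficiently small weight decay are near-optimal, since their normalized margins tend to the maximum \cite{WLLM19}.
\item A local minimizer $\theta$ of \eqref{eq:mm} with at least $k$ zero neurons is near-optimal. Otherwise there is a feasible $\theta'$ of width $k$ and smaller norm, and $(\sqrt{1-t}\,\theta,\sqrt t\,\theta')$ is a feasible path of decreasing norm starting at $\theta$.
\item Along gradient flow on the average exponential loss $\mathcal L$, the quantity $\ln(1/(n\mathcal L))/\norm\theta^2$ is a lower bound on the normalized margin, and it is non-decreasing once positive \cite{LL20}. Once it certifies near-optimality, the theorem applies at all later times.
\end{itemize}
The theorem cannot be extended to all KKT points. For $R=2$, a max-margin network of a suitable constant width, padded with zero neurons, is a KKT point at every larger width. It is non-robust by Proposition~\ref{prop:width}. Above the threshold, therefore, the KKT conditions alone do not determine robustness.

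In Example~\ref{ex:conj} the guaranteed radius falls short of $\sqrt d$. The next theorem attains the optimal radius with polynomially many examples, using the norm-constrained form of weight decay.

\begin{theorem}\label{thm:reg}
For all $s_0\in(0,1]$ and $\kappa>0$ there are $c,C>0$ such that the following holds. Suppose $G=I$, $\sigma\ge s_0\sqrt{d/k}$, $k\ge C$ and $m>n\ge d^{20}$. With probability at least $1-n^{-1/4}$, every minimizer of
\[
\frac1n\sum_{i=1}^ne^{-y_i\cn_\theta(x_i)}\qquad\text{subject to}\qquad\tfrac12\norm\theta^2\le\kappa k/\sqrt d
\]
satisfies $\Err_{c\sqrt d}(\cn_\theta)\le e^{-ck}$.
\end{theorem}

\subsection{Proof ideas}

\subsubsection{Theorem~\ref{thm:above}}

A margin that holds on $n$ examples holds on all but roughly a $1/n$ fraction of the distribution. It therefore survives, on average, any translation of the classes shorter than about $\sigma\sqrt{2\ln n}$. When $R>1$, we can equalize the class means and still have room for a further translation $z$ in any direction.

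On the equalized distribution, the best neurons assign a sign to each cluster of one class, with equally many of each sign. An explicit network of such neurons has training margin close to $\gamma_*$. Hence most neurons of a near-optimal network are nearly best possible. We show that this requires a neuron's hyperplane to pass near the common mean of the classes. This must remain true after every small translation $z$, so the neurons cannot share a large component in any direction. Homogeneity of the ReLU then carries the conclusion from small $z$ to large $z$. See Appendix~\ref{app:above}.

\subsubsection{Theorem~\ref{thm:reg}}

A slight deformation of the equalized distribution determines the optimal population objective to within $O(1/k)$, instead of $O(1/\sqrt k)$. Together with the permutation symmetry of the clusters, this bounds the second-moment matrix of the neurons of a population minimizer. Strict convexity of the loss makes the empirical minimizer close to it as a function, and the translation argument transfers the bound to its neurons. See Appendix~\ref{app:reg}.

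\section{Discussion}\label{sec:disc}

On balanced orthogonal clusters, margin maximization is harmful to robustness while a linear separator is available, and beneficial once it is not. Three questions remain.

First, our theorems describe optima and near-optima of the training objectives. We do not prove that gradient flow from a random initialization reaches them. Known results in this direction concern infinite width and assume convergence \cite{CB20}. Since robust and non-robust KKT points coexist, an answer has to use the trajectory. Second, we do not know whether the max-margin networks in Example~\ref{ex:conj} are $\sqrt d$-robust, as the networks of Theorem~\ref{thm:reg} are. Third, our analysis uses balanced classes and $k\le d$, and the picture may be different without these conditions.

\appendix

\section{Notation and auxiliary lemmas}\label{app:aux}

The letters $c,C$ denote positive constants that may change from line to line. They are absolute in this section. Later they may depend on the parameters $\epsilon,\delta,s_0,\kappa$ of the statement being proved. We use Gaussian concentration, symmetrization and Rademacher contraction in their standard forms \cite{Ver18}.

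\paragraph{Rescaling.}
Divide all inputs by $\sqrt d$, and put
\[
e_j=\mu_j/\sqrt d,\qquad\tau=\sigma/\sqrt d,\qquad s=\tau\sqrt k\le1,\qquad\eta=1/\sqrt k .
\]
An example is now $x=e_j+\tau\xi$, and $R=s\sqrt{2\ln n}$. We write $P$ for the law of $(j,x,y)$. Let $A$ be the matrix with columns $e_j$. Then $A^\top A=G$ is invertible, so $k\le d$. Let $\bar y\in\{\pm1\}^k$ be the vector of cluster labels, and define
\[
\bar e=A\mathbf 1/k,\qquad u=A\bar y/k,\qquad U=AG^{-1}\bar y .
\]
The mean of class $y$ is $\bar e+yu$, and $\norm{\bar e},\norm u\le(1+\eta)/\sqrt k$. Also $U\cdot e_j=y^{(j)}$ and $\norm U^2\le k/(1-\eta)$.

A \emph{neuron} is a triple $(a,g,b)$ with $a\in\{\pm1\}$ and $\norm g^2+db^2\le k$. Every neuron satisfies
\begin{equation}\label{eq:mom}
\norm g\le\sqrt k,\qquad|b|\le1,\qquad\E_P(g\cdot x+b)^2\le C .
\end{equation}
Let $\cf$ be the set of functions $f(x)=\E_\pi[a\phi(g\cdot x+b)]$, where $\pi$ is a probability distribution on neurons. Let $\cf_m$ be the subset for which $\pi$ is supported on $m$ neurons together with a zero neuron. For $f$ with a given representation $\pi$, write
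\[
\hat\gamma(f)=\min_iy_if(x_i),\qquad f_0(z)=\E_\pi[a\phi(g\cdot z)] .
\]
We have $\sum_l|v_l|\norm{(w_l,b_l)}\le\norm\theta^2/2$, with equality after balancing the layers. Hence every network of width $m$ can be written as
\begin{equation}\label{eq:scale}
\cn_\theta(\sqrt d\,x)=\beta f(x),\qquad f\in\cf_m,\qquad\beta=\tfrac12\norm\theta^2\sqrt{d/k},
\end{equation}
and conversely every $\beta f$ with $f\in\cf_m$ is realized with $\frac12\norm\theta^2\le\beta\sqrt{k/d}$. Maximizing a positive normalized margin is therefore the same as maximizing $\hat\gamma$ over $\cf_m$.

\paragraph{The smoothed absolute value.}
Let $Z$ be standard normal and $\psi(t,v)=\E|t+vZ|$. This function is positively homogeneous, $1$-Lipschitz in each argument, and even and convex in $t$. Primes denote derivatives in $t$. For $t\ge0$ and $v>0$, the derivative $\psi'(t,v)=\Pr[v|Z|\le t]$ is concave in $t$ and vanishes at $0$. So $\psi'(t,v)/t$ is non-increasing, which means that $\psi(t,v)$ is concave and increasing as a function of $t^2$. By Jensen's inequality, a random variable $\chi$ with mean $0$ and variance $V$ satisfies
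\begin{equation}\label{eq:jensen}
\psi(h,v)\le\E\,\psi(\chi+h,v)\le\psi\big(\sqrt{V+h^2},v\big).
\end{equation}
Define
\[
D(h)=\psi\big(\sqrt{2+h^2},s\big)-\psi(h,s),\qquad\gamma_*=D(0)/4 .
\]
By the same concavity, $D\ge0$ is non-increasing in $|h|$.

\begin{lemma}\label{lem:D}
With $\bar h=\min\{1,|h|\}$, we have $D(h)\le D(0)-c\,\bar h^2/(s+\bar h)$. Moreover, $c\le\gamma_*\le\sqrt2/4$.
\end{lemma}
\begin{proof}
For $0\le h\le1/2$ we have $\psi'(h,s)\ge\Pr[|Z|\le h]\ge0.76h$. Therefore
\[
-D'(h)\ge\psi'(h,s)-h/\sqrt2\ge0.06\,\psi'(h,s)\ge c\min\{1,h/s\}.
\]
Integrating over $[0,\bar h/2]$ and using monotonicity gives the first claim. It yields $D(0)\ge D(0)-D(1)\ge c$. The Lipschitz property gives $D(0)\le\sqrt2$.
\end{proof}

Let $Q_z$ be the law of $(j,\,x-yu+z,\,y)$ under $P$. Under $Q_z$, both classes have mean $\bar e+z$. The next lemma shows that no neuron does much better than $\gamma_*$ on this distribution, and that a neuron is penalized if its hyperplane misses the common mean.

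\begin{lemma}\label{lem:neuron}
For every neuron and every $z$, with $h=g\cdot(\bar e+z)+b$ and $\bar h=\min\{1,|h|\}$,
\[
\E_{Q_z}[y\,a\phi(g\cdot x+b)]\le\gamma_*+\eta-c\,\frac{\bar h^2}{s+\bar h}.
\]
\end{lemma}
\begin{proof}
Let $\nu=\norm g/\sqrt k\le1$ and $\chi_j=g\cdot(e_j-\bar e-y^{(j)}u)$. Under $Q_z$, the pre-activation is distributed as $\chi_j+h+\nu sZ$. The variable $\chi_j$ has mean zero within each class. Its variance within class $a$ is
\[
V\le\tfrac2k\norm{A^\top g}^2\le2(1+\eta)\nu^2 .
\]
Write $\phi(t)=(t+|t|)/2$. The linear parts of the two classes cancel, so by \eqref{eq:jensen} the expectation in the lemma equals
\begin{equation}\label{eq:value}
\tfrac14\Big(\E[\psi(\chi_j+h,\nu s)\mid y=a]-\E[\psi(\chi_j+h,\nu s)\mid y=-a]\Big)
\le\tfrac14\Big(\psi\big(\sqrt{V+h^2},\nu s\big)-\psi(h,\nu s)\Big).
\end{equation}
This is $0$ if $\nu=0$. Otherwise, by the Lipschitz property and homogeneity, it is at most $\nu D(h/\nu)/4+\eta$. In both cases it is at most $D(h)/4+\eta$, and Lemma~\ref{lem:D} applies.
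\end{proof}

We now build a network whose training margin almost matches this bound. Suppose $M\ge4$ and let $\ell=\lfloor M/4\rfloor$. Fix an $\ell\times(k/4)$ sign matrix of operator norm at most $C\sqrt k$; a random one has this property with positive probability \cite{Ver18}. Append to each row its negative, obtaining vectors $S^1,\dots,S^\ell\in\{\pm1\}^{k/2}$ whose entries sum to zero. Let $p_l^\pm\in\reals^k$ equal $\sqrt2S^l$ on the clusters of class $\pm1$ and zero on the others. Put
\[
B=\sqrt{1-\eta}\,AG^{-1},\qquad g_l^\pm=Bp_l^\pm,\qquad
f^*(x)=\frac1{4\ell}\sum_{l=1}^\ell\big(|g_l^+\cdot x|-|g_l^-\cdot x|\big).
\]
The singular values of $B$ lie in $[1-\eta,1]$, and $\norm{p_l^\pm}^2=k$. Since $|t|=\phi(t)+\phi(-t)$, we have $f^*\in\cf_M$.

\begin{lemma}\label{lem:ref}
With probability at least $1-1/n$, we have $\hat\gamma(f^*)\ge\gamma_*-C(1+R)/\sqrt M$.
\end{lemma}
\begin{proof}
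We have $A^\top B=\sqrt{1-\eta}\,I$ and $\tau\norm{g_l^\pm}\in[(1-\eta)s,s]$. So on each cluster the mean of $yf^*(x)$ is at least $\frac14(\psi(\sqrt2,s)-\psi(0,s))-C\eta=\gamma_*-C\eta$. By Cauchy--Schwarz and the operator norm bound, $f^*$ is $C\sqrt{k/M}$-Lipschitz. By Gaussian concentration, except with probability $n^{-2}$, an example falls below its cluster's mean margin by at most $C\sqrt{k/M}\,\tau\sqrt{\ln n}\le CR/\sqrt M$. Take a union bound.
\end{proof}

Finally, we will twice add a linear component to such a network by means of the identity
\begin{equation}\label{eq:tilt}
\phi(t+t')+\phi(-t+t')=t'+\max\{|t|,|t'|\}.
\end{equation}

\section{Proof of Lemma~\ref{lem:sep}}\label{app:sep}

Suppose $R\le1-\epsilon$. We have $y_iU\cdot x_i=1+\tau\norm UZ_i$ with $Z_i$ standard normal. With probability at least $1-n^{-\epsilon/2}$, all $Z_i$ exceed $-(1+\epsilon/4)\sqrt{2\ln n}$. For large $k$ this gives
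\begin{equation}\label{eq:sep}
y_iU\cdot x_i\ge1-\frac{(1+\epsilon/4)R}{\sqrt{1-\eta}}\ge\frac\epsilon2\qquad\text{for all }i.
\end{equation}

Suppose $R\ge1+\epsilon$. Then $1\le(1-\epsilon/2)R$, so if $\eta\le\epsilon/8$,
\begin{equation}\label{eq:room}
\norm u\le(1-3\epsilon/8)R/\sqrt k=(1-3\epsilon/8)\,\tau\sqrt{2\ln n}.
\end{equation}
For a unit vector $w$ and any $b$, the average of $y^{(j)}(w\cdot e_j+b)$ over $j$ is $w\cdot u$. So some cluster mean has margin at most $\norm u$, and every affine classifier has error at least
\[
\Pr[\tau Z>\norm u]/k\ge c\,n^{-1+3\epsilon/8}/(k\sqrt{\ln n}).
\]
We use the following result of \cite{BEHW89}.
\begin{quote}
(VC) For a class of sets of VC dimension at most $N\ge1$, with probability at least $1-1/n$, every set in the class that contains no sample point has probability at most $CN\ln(n)/n$.
\end{quote}
Thus a separating affine classifier would have error at most $Cd\ln(n)/n$. For $n\ge d^C$ this is a contradiction. \qed

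\section{Proof of Theorem~\ref{thm:below}}\label{app:below}

By symmetrization and contraction,
\[
\E\sup_{f\in\cf}\Big|\E_P[yf(x)]-\frac1n\sum_iy_if(x_i)\Big|\le C\sqrt{k(1+\sigma^2)/n}.
\]
Take the constant in the theorem large enough. Then with probability at least $1-\delta$, this supremum is at most $\epsilon^2/1200$, and both \eqref{eq:sep} and the conclusion of Lemma~\ref{lem:ref} hold. We work on this event.

\paragraph{The maximum margin exceeds $\gamma_*$.}
Let $q=\frac\epsilon8B\bar y=\frac\epsilon8\sqrt{1-\eta}\,U$. Let $f^\circ$ be the average of the $4\ell$ functions $\phi((\pm g_l^++q)\cdot x)$ and $-\phi((\pm g_l^--q)\cdot x)$. By \eqref{eq:tilt},
\[
f^\circ(x)=\frac{q\cdot x}2+\frac1{4\ell}\sum_l\Big(\max\{|g_l^+\cdot x|,|q\cdot x|\}-\max\{|g_l^-\cdot x|,|q\cdot x|\}\Big).
\]
By \eqref{eq:sep}, $y_i\,q\cdot x_i\ge\epsilon^2/32$. Hence
\[
y_if^\circ(x_i)\ge y_if^*(x_i)+|q\cdot x_i|/4\ge y_if^*(x_i)+\epsilon^2/128 .
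\]
Since $p_l^\pm\perp\bar y$, the weight vectors of $f^\circ$ have squared norm at most $k(1+\epsilon^2/64)$. So $f^\circ/\sqrt{1+\epsilon^2/64}\in\cf_m$. As $\gamma_*+\epsilon^2/128\le1/2$, the margin of this function is at least $\gamma_*+\epsilon^2/256-C/\sqrt M\ge\gamma_*+\epsilon^2/300$.

\paragraph{The neurons are aligned with $U$.}
Let $f$ correspond to a max-margin network through \eqref{eq:scale}. By the above, $\E_P[yf]\ge\gamma_*+\epsilon^2/400$, while $\E_{Q_0}[yf]\le\gamma_*+\eta$ by Lemma~\ref{lem:neuron}. These two expectations differ by at most $\E_\pi|g\cdot u|$. Also $\norm{u-U/k}=\norm{A(I-G^{-1})\bar y}/k\le C\eta/\sqrt k$. For large $k$ it follows that
\[
\E_\pi|g\cdot U|/k\ge\epsilon^2/500 .
\]
Moreover, $v_l\,w_l\cdot U\ge0$ for every $l$. Otherwise, adding a small positive multiple of $\mathrm{sign}(v_l)U$ to $w_l$ would reduce $\norm\theta$, and by \eqref{eq:sep} it would reduce the margin of no example. Hence
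\[
f_0(U/k)-f_0(-U/k)=\E_\pi[a\,g\cdot U]/k=\E_\pi|g\cdot U|/k\ge\epsilon^2/500 .
\]

\paragraph{The perturbation.}
For any $L>0$, one of the two vectors $z=\pm LU/k$ thus has $|f_0(z)|\ge L\epsilon^2/1000$. On the other hand, $|f(x+z)-f_0(z)|\le\E_\pi|g\cdot x+b|$, which has mean at most $C$ by \eqref{eq:mom}. Take $L$ to be a large multiple of $1/(\epsilon^2\delta)$. By Markov's inequality, $f(x+z)$ has the sign of $f_0(z)$ with probability at least $1-\delta$. In the original scale, $z$ has norm at most $2L\sqrt{d/k}$. \qed

\section{Proofs of Proposition~\ref{prop:width} and Theorem~\ref{thm:above}}\label{app:above}

\subsection{The width bound}

Here we use the original scale. Let $\Pi$ be the orthogonal projection onto the span of $w_1,\dots,w_m$. The average of $\norm{\Pi\mu_j}^2$ over $j$ is $\frac dk\mathrm{tr}(\Pi AA^\top)\le2dM/k$. So $\norm{\Pi\mu_j}>r$ for at most a $2/9$ fraction of the clusters. The value $\cn(x-\Pi\mu_j)=\cn(\sigma\xi)$ is independent of $y$, so it is wrong with probability at least $1/2$. Hence $\Err_r\ge1/2-2/9\ge1/4$. \qed

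\subsection{The training margin survives translations}

Assume the hypotheses of Theorem~\ref{thm:above}.

\begin{lemma}\label{lem:tail}
With probability at least $1-2/n$, for all $f\in\cf$ and $\gamma\le\hat\gamma(f)$,
\[
P[yf(x)<\gamma-2/k]\le n^{-1+\epsilon/8}.
\]
\end{lemma}
\begin{proof}
Let $\Omega$ be the ball of radius $2+\tau(\sqrt d+2\sqrt{\ln n})$ around the origin. Then $P[x\notin\Omega]\le n^{-2}$, so the sample lies in $\Omega$ with probability at least $1-1/n$. On $\Omega$, the output of every neuron is bounded by $L=C\sqrt{d\ln n}$.

Let $T=\lceil6k^2L^2\ln n\rceil$, and let $f'$ be the average of $T$ neurons drawn independently from $\pi$. By Hoeffding's inequality, each $x\in\Omega$ has $|f'(x)-f(x)|>1/k$ with probability at most $2n^{-3}$. By a union bound and Markov's inequality, some realization satisfies $|f'-f|\le1/k$ on the whole sample and outside a set of $P$-measure $2n^{-2}$. For this realization, the set $\{yf'(x)<\gamma-1/k\}$ contains no sample point.

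Sets of this form, over all networks of width $T$ and all thresholds, have VC dimension $O(Td\ln(Td))$ \cite{BHLM19}. By (VC), the probability in the lemma is at most $Cd^4\ln^4(n)/n+2n^{-2}$. This is at most $n^{-1+\epsilon/8}$ for $n\ge d^C$.
\end{proof}

\begin{lemma}\label{lem:shift}
On the event of Lemma~\ref{lem:tail}, let $f\in\cf$ and $\gamma\in[0,1]$ satisfy $\hat\gamma(f)\ge\gamma$. Then for all vectors $z_{+1},z_{-1}$ of norm at most $(1-\epsilon/4)R/\sqrt k$,
\[
\E_P[yf(x+z_y)]\ge\gamma-3/k .
\]
\end{lemma}
\begin{proof}
Let $Q$ be the translated distribution and $E=\{yf(x)<\gamma-2/k\}$. Put $\alpha_1=(1-\epsilon/8)\sqrt{2\ln n}$ and $\alpha_2=(1-\epsilon/4)\sqrt{2\ln n}$. Then $P(E)\le e^{-\alpha_1^2/2}$ and $\norm{z_y}\le\tau\alpha_2$. A Gaussian integral gives $\norm{dQ/dP}_{L^p(P)}\le e^{(p-1)\alpha_2^2/2}$ for $p\ge1$. H\"older's inequality with $p=\alpha_1/\alpha_2$ yields
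\[
Q(E)\le P(E)^{1-1/p}\,e^{(p-1)\alpha_2^2/2}\le e^{-(\alpha_1-\alpha_2)^2/2}=n^{-\epsilon^2/64}.
\]
By \eqref{eq:mom}, $\norm f_{L^2(Q)}\le C+R\le C\sqrt{\ln n}$. Thus
\[
\E_Q[yf]\ge\gamma-2/k-\E_Q[(1+|f|)\mathbf 1_E]\ge\gamma-2/k-C\sqrt{\ln n}\;n^{-\epsilon^2/128}.
\]
The last term is at most $1/k$ for $n\ge d^C$.
\end{proof}

\subsection{Robustness from near-optimality}

We have $\sigma\sqrt{\ln n}/\rho\ge R/\sqrt{2M}$. So we may assume that $R/\sqrt M$ is below any fixed positive constant depending on $\epsilon$; otherwise the theorem holds trivially with a large $C$. In particular, we may assume that $M\ge4$ and $\eta\le\epsilon/8$.

Work on the events of Lemmas~\ref{lem:ref} and~\ref{lem:tail}. Then $\hat\gamma(f^*)>0$, so \eqref{eq:mm} is feasible. The function $f$ corresponding to a near-optimal network satisfies
\[
\hat\gamma(f)\ge\gamma_*-\Delta,\qquad\text{where }\Delta=CR/\sqrt M\ge\eta .
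\]
Since $\Delta$ is small, Lemma~\ref{lem:tail} gives
\begin{equation}\label{eq:clean}
P[yf(x)<\gamma_*/2]\le n^{-7/8},
\end{equation}
which proves the claim about $\Err_0$. Define
\[
t=\frac{\epsilon R}{8\sqrt k},\qquad\Lambda=\Delta+\sqrt{s\Delta},\qquad W(z)=\E_\pi\min\{1,|g\cdot z|\}.
\]
By \eqref{eq:room}, Lemma~\ref{lem:shift} applies to all translations of norm at most $\norm u+t$.

\begin{lemma}\label{lem:spread}
If $\norm z\le t$, then $W(z)\le C\Lambda$ and $|f_0(z)|\le C\Lambda$.
\end{lemma}
\begin{proof}
Let $\bar h_z=\min\{1,|g\cdot(\bar e+z)+b|\}$. Lemma~\ref{lem:shift} with $z_y=-yu+z$ and Lemma~\ref{lem:neuron} give
\[
\gamma_*-\Delta-3/k\le\E_{Q_z}[yf]\le\gamma_*+\eta-c\,\E_\pi\frac{\bar h_z^2}{s+\bar h_z}.
\]
So the last expectation is at most $C\Delta$. By Cauchy--Schwarz, $(\E_\pi\bar h_z)^2\le C\Delta(s+\E_\pi\bar h_z)$, and therefore $\E_\pi\bar h_z\le C\Lambda$. Since $\min\{1,|g\cdot z|\}\le\bar h_z+\bar h_0$, the first claim follows.

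For real $p,q$ we have $|\phi(p+q)-\phi(p)-\phi(q)|\le\min\{|p|,|q|\}\le(1+|p|)\min\{1,|q|\}$. Hence, for all $x$ and $z$,
\begin{equation}\label{eq:add}
|f(x+z)-f(x)-f_0(z)|\le\E_\pi\big[(1+|g\cdot x+b|)\min\{1,|g\cdot z|\}\big].
\end{equation}
Fix a label $y_0$ and apply Lemma~\ref{lem:shift} with $z_y=-yu+\mathbf 1[y=y_0]\,z$. Every neuron has $\E_{Q_0}|g\cdot x+b|\le C$, so \eqref{eq:add} gives
\[
\gamma_*-\Delta-3/k\le\E_{Q_0}[yf]+\tfrac12y_0f_0(z)+CW(z)\le\gamma_*+\eta+\tfrac12y_0f_0(z)+C\Lambda .
\]
Taking both values of $y_0$ proves the second claim.
\end{proof}

Fix a radius $r$ in the original scale, and let $r'=\max\{t,r/\sqrt d\}$ and $\omega=\Lambda r'/t$. For $\lambda\ge1$ we have $W(\lambda z)\le\lambda W(z)$ and $f_0(\lambda z)=\lambda f_0(z)$. Thus $W(z)$ and $|f_0(z)|$ are at most $C\omega$ whenever $\norm z\le r'$. By \eqref{eq:add} and Cauchy--Schwarz,
\[
\sup_{\norm z\le r'}|f(x+z)-f(x)|\le C\omega+\sqrt{C\omega\,J(x)},\qquad J(x)=\E_\pi(1+|g\cdot x+b|)^2 .
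\]
By \eqref{eq:mom}, $\E_PJ\le C$. If the term $C\omega$ is at most $\gamma_*/4$, then by Markov's inequality the right-hand side reaches $\gamma_*/2$ with probability $O(\omega)$. If it is larger, this probability bound is trivial. Combining with \eqref{eq:clean} and $n^{-7/8}\le\eta\le\omega$, we get $\Err_r\le C\omega$. Finally,
\[
\frac\Lambda t=\frac\Delta t\Big(1+\sqrt{\frac s\Delta}\Big)\le C\sqrt{\frac kM}\Big(1+\Big(\frac M{\ln n}\Big)^{1/4}\Big)\le\frac{C\sqrt d}\rho,
\]
and $\sqrt d\,r'\le r+\sigma\sqrt{\ln n}$. Hence $\omega\le C(r+\sigma\sqrt{\ln n})/\rho$, which proves Theorem~\ref{thm:above}. \qed

\section{Proof of Theorem~\ref{thm:reg}}\label{app:reg}

Now the $e_j$ are orthonormal, $s\in[s_0,1]$ and $k$ is large. Let $\beta=\kappa\sqrt k$, so that $\beta\tau=\Theta(1)$. By \eqref{eq:scale}, the trained network is $\beta\hat f$ for some $\hat f\in\cf_m$, with neuron distribution $\hat\pi$. Since $m>n$, Carath\'eodory's theorem shows that every function in $\cf$ agrees on the sample with one in $\cf_m$. So $\hat f$ minimizes $\frac1n\sum_ie^{-\beta y_if(x_i)}$ over all of $\cf$.

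A function in $\cf$ has Lipschitz constant at most $\norm{\E_\pi gg^\top}_\op^{1/2}$. Our aim is to bound this quantity for $\hat\pi$. We first study the concave population objective
\[
\Gamma(f)=-\frac1\beta\ln\E_Pe^{-\beta yf(x)} .
\]

\subsection{A deformed distribution}

Define the bounded numbers
\[
\zeta_0=\tfrac{\sqrt2}4s\,\psi'(\sqrt2,s),\qquad\zeta_1=\tfrac14s^2\psi''(\sqrt2,s),\qquad\zeta_2=-\tfrac14s^2\psi''(0,s).
\]
Set $\lambda_0=1-\beta\tau\zeta_0/\sqrt k$ and $\lambda_i=(1-2\beta\zeta_i/k)^{1/2}$ for $i=1,2$. All three are $1+O(1/\sqrt k)$. Given the label $y$, write $\xi=\xi_1+\xi_2+\xi_3$ for the projections onto the span of the means of class $y$, the span of the other means, and the orthogonal complement. For $\norm z\le1/\sqrt k$, let $\tQ_z$ be the law of $(j,x,y)$ with $j$ uniform, $y=y^{(j)}$ and
\[
x=\lambda_0(e_j-yu)+z+\tau(\lambda_1\xi_1+\lambda_2\xi_2+\xi_3).
\]
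Relative to $P$, each cluster mean moves by $O(\tau)$, and $k$ variances change by a factor $1+O(1/\sqrt k)$. A Gaussian integral, taken coordinate by coordinate, therefore gives
\begin{equation}\label{eq:dens}
\E_P(d\tQ_z/dP)^8\le C .
\end{equation}
Let $\tilde\gamma=\frac14\big(\psi(\sqrt2\lambda_0,\lambda_1s)-\psi(0,\lambda_2s)\big)=\gamma_*+O(1/\sqrt k)$. For a neuron $(a,g,b)$, let $V\le2$ be the variance of $g\cdot e_j$ over the clusters of class $a$, and let $h_z=g\cdot(\lambda_0\bar e+z)+b$. Note that $|h_z|\le4$.

\begin{lemma}\label{lem:neuron2}
Every neuron satisfies $\E_{\tQ_z}[y\,a\phi(g\cdot x+b)]\le\tilde\gamma-c\,(2-V+h_z^2)$.
\end{lemma}
\begin{proof}
Write $h=h_z$ and $\mathsf e=2-V+h^2$. Let $k\nu_1,k\nu_2,k\nu_3$ be the squared norms of the projections of $g$ onto the span of class $a$, the span of class $-a$, and the complement. Then $V/2\le\nu_1$ and $\nu_1+\nu_2+\nu_3\le1$. So the point $\mathsf p=(V,h^2,\nu_1,\nu_2,\nu_3)$ is within distance $C\mathsf e$ of $\mathsf p_*=(2,0,1,0,0)$. As in \eqref{eq:value}, the expectation is at most
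\[
H_\lambda(\mathsf p)=\tfrac14\psi\Big(\sqrt{\lambda_0^2V+h^2},\ s\sqrt{\lambda_1^2\nu_1+\lambda_2^2\nu_2+\nu_3}\Big)-\tfrac14\psi\Big(h,\ s\sqrt{\lambda_2^2\nu_1+\lambda_1^2\nu_2+\nu_3}\Big).
\]
Let $H_1$ be this function with all $\lambda_i$ replaced by $1$. Then $H_\lambda(\mathsf p_*)=\tilde\gamma$ and $H_1(\mathsf p_*)=\gamma_*$.

As in Lemma~\ref{lem:neuron}, $H_1(\mathsf p)\le D(h)/4\le\gamma_*-ch^2$. Next, $H_1$ is non-increasing in $|h|$, and $\psi(t,v)-\psi(0,v)=\int_0^t\Pr[v|Z|\le t']\,dt'$ is non-increasing in $v$. Hence
\[
H_1(\mathsf p)\le\tfrac14\Big(\psi\big(\sqrt V,s\sqrt{V/2}\big)-\psi\big(0,s\sqrt{V/2}\big)\Big)=\sqrt{V/2}\;\gamma_*\le\gamma_*-c(2-V).
\]
Averaging the two bounds gives $H_1(\mathsf p)\le\gamma_*-c\,\mathsf e$. As $k$ is large, it remains to show that
\[
\big|(H_\lambda-H_1)(\mathsf p)-(H_\lambda-H_1)(\mathsf p_*)\big|\le C\mathsf e/\sqrt k .
\]
For $v>0$, the function $\psi(t,v)$ is analytic and even in $t$, so it is smooth in $(t^2,v)$. In a fixed neighborhood of $\mathsf p_*$, the mixed derivatives of $H_\lambda(\mathsf p)$ in $\lambda$ and $\mathsf p$ are therefore bounded, uniformly in $s\in[s_0,1]$, and the inequality follows. Outside this neighborhood $\mathsf e\ge c$, and it follows from $|H_\lambda-H_1|\le C/\sqrt k$, which holds because $\psi$ is Lipschitz.
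\end{proof}

Let $p=d\tQ_0/dP$ and $K=\E_{\tQ_0}\ln p\ge0$. For every $f\in\cf$, Jensen's inequality gives
\begin{equation}\label{eq:dv}
\Gamma(f)=-\frac1\beta\ln\E_{\tQ_0}e^{-(\beta yf+\ln p)}\le\E_{\tQ_0}[yf]+K/\beta .
\end{equation}
So $\Gamma\le\tilde\gamma+K/\beta$ on $\cf$. The $\lambda_i$ were chosen to make this bound almost tight.

\begin{lemma}\label{lem:primal}
Some $f\in\cf$ has $\Gamma(f)\ge\tilde\gamma+K/\beta-C/k$.
\end{lemma}
\begin{proof}
We work under $\tQ_0$, and write $O_2(t)$ for a random variable of $L^2$ norm $O(t)$. Let $S$ be uniform among the vectors in $\{\pm1\}^{k/2}$ with zero sum. Let $g^\pm$ have coordinates $\sqrt2S$ in the basis of the means of class $\pm1$. Put
\[
F(x)=\tfrac14\E_S\big[|g^+\cdot x|-|g^-\cdot x|\big].
\]

\emph{Expansion of $F$.} Condition on $j$; by symmetry assume $y=1$. Then $g^+\cdot x=\sqrt2\lambda_0S_j+\lambda_1sZ_S$, where $Z_S=g^+\cdot\xi/\sqrt k$ is standard normal. Expand
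\[
|g^+\cdot x|=\sum_{i\ge0}\alpha_iS_j^i\,\mathrm{He}_i(Z_S)
\]
in orthonormal Hermite polynomials. Here $\sum_i\alpha_i^2=O(1)$. Gaussian integration by parts gives $\alpha_0=\psi$, $\alpha_1=\lambda_1s\psi'$ and $\alpha_2=(\lambda_1s)^2\psi''/\sqrt2$, all evaluated at $(\sqrt2\lambda_0,\lambda_1s)$. Distinct coordinates of $S$ have correlation $-1/(k/2-1)$, so
\[
\E_S[S_jZ_S]=\sqrt{2/k}\;\xi\cdot e_j+O_2(1/k),\qquad
\E_S[Z_S^2-1]=\tfrac2k\big(\norm{\xi_1}^2-\tfrac k2\big)+O_2(1/k).
\]
Let $S'$ be an independent copy of $S$ and $\varrho=2S\cdot S'/k$. Hoeffding's inequality for sampling without replacement gives $\E\varrho^4=O(1/k^2)$. The $i$th term of the expansion, averaged over $S$, has squared norm $\alpha_i^2\,\E[(S_jS_j')^i\varrho^i]$. For even $i$ this is $\alpha_i^2\E\varrho^i$. For odd $i$ it is $\alpha_i^2\E\varrho^{i+1}$, by exchangeability of the coordinates. So the terms with $i\ge3$ together contribute $O_2(1/k)$. The same argument applies to $|g^-\cdot x|$, which has no odd terms. Replacing each $\lambda_i$ by $1$ in the coefficients of degrees one and two costs another $O_2(1/k)$. We obtain
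\begin{equation}\label{eq:herm}
yF(x)=\tilde\gamma+\frac{\zeta_0}{\sqrt k}\,\xi\cdot e_j+\sum_{i=1,2}\frac{\zeta_i}k\Big(\norm{\xi_i}^2-\frac k2\Big)+O_2(1/k).
\end{equation}

\emph{The density.} Since $u\cdot(e_j-yu)=0$, direct computation gives
\begin{equation}\label{eq:logp}
\ln p=\mathrm{const}+\frac{(\lambda_0-1)\lambda_1}\tau\,\xi\cdot e_j-\frac{\lambda_0}{\tau^2}\,y\,u\cdot x+\sum_{i=1,2}\frac{\lambda_i^2-1}2\norm{\xi_i}^2,
\end{equation}
where the constant does not depend on $j$.

\emph{The linear term.} Let $q=2\lambda_0u/(\beta\tau^2)$. Then $\norm q=O(1)$ and $q\perp g^\pm$. Given $j$, the variable $q\cdot x$ is a centered Gaussian of variance $O(1/k)$, independent of all the variables $g^\pm\cdot x$. Define
\[
f(x)=\frac{\E_S\big[\phi((g^++q)\cdot x)-\phi((g^--q)\cdot x)\big]}{2\sqrt{1+\norm q^2/k}} .
\]
Then $f\in\cf$, and $f$ is $O(1)$-Lipschitz because $\norm{\E SS^\top}_\op\le2$. By \eqref{eq:tilt} and the symmetry $S\mapsto-S$,
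\[
\Big|\sqrt{1+\norm q^2/k}\,f(x)-F(x)-\frac{q\cdot x}2\Big|\le|q\cdot x|\sum_\pm\Pr_S\big[|g^\pm\cdot x|\le|q\cdot x|\big].
\]
To bound the second moment of each summand, write the squared probability using two copies $S,S'$. When $|\varrho|\le1/2$, the two corresponding values of $g^\pm\cdot x$ have a bounded joint density. The case $|\varrho|>1/2$ has probability $O(1/k^2)$. So the second moment is at most $C\,\E(q\cdot x)^4+O(1/k^2)=O(1/k^2)$. Since $\norm f_{L^2}=O(1)$, we conclude that $f=F+q\cdot x/2+O_2(1/k)$.

\emph{Conclusion.} Let $X=\beta yf+\ln p$. Then $\E X/\beta=\tilde\gamma+K/\beta+O(1/k)$. By \eqref{eq:herm} and \eqref{eq:logp}, the terms of $X$ in $u\cdot x$ and $\norm{\xi_i}^2$ cancel exactly, and the coefficient of $\xi\cdot e_j$ is $\beta\zeta_0(1-\lambda_1)/\sqrt k=O(1/\sqrt k)$. Therefore $X_0=X-\E X$ is $O_2(1/\sqrt k)$.

The law of $X$ given $j$ does not depend on $j$. Given $j$, it is the sum of an $O(1)$-Lipschitz function of $\xi$ and a diagonal quadratic form in $k$ coordinates with coefficients $O(1/\sqrt k)$. Hence $\E e^{4|X_0|}\le C$. By Cauchy--Schwarz,
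\[
\E e^{-X_0}\le1+\E\big[|X_0|e^{|X_0|}\big]\le1+C/\sqrt k .
\]
The identity in \eqref{eq:dv} now gives $\Gamma(f)\ge\E X/\beta-C/(\beta\sqrt k)$, as required.
\end{proof}

\subsection{The population minimizer}

The set of neurons is compact, so $\Gamma$ attains its maximum on $\cf$. It is invariant under permutations of the $e_j$ within each class, and under exchanging the classes while negating $a$. By concavity we may average over these symmetries. This gives a maximizer $\bar f$ with an invariant neuron distribution $\bar\pi$. In particular, the law of $y\bar f(x)$ is the same on every cluster.

\begin{lemma}\label{lem:pop}
We have $\norm{\E_{\bar\pi}gg^\top}_\op\le C$. Moreover, for $\norm z\le1/\sqrt k$,
\[
\tfrac12\big(\E_{\tQ_z}[y\bar f]+\E_{\tQ_{-z}}[y\bar f]\big)\ge\tilde\gamma-C/k .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:dv} and Lemma~\ref{lem:primal}, $\E_{\tQ_0}[y\bar f]\ge\tilde\gamma-C/k$. Lemma~\ref{lem:neuron2} then gives $\E_{\bar\pi}(2-V)\le C/k$.

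Let $\Sigma=\E_{\bar\pi}gg^\top$. Let $E_\pm$ be the space of linear combinations of the means of class $\pm1$ whose coefficients sum to zero. By permutation invariance, the compression of $\Sigma$ to $E_\pm$ is a multiple of the identity. Its trace is at most $k$, so its norm is at most $k/(k/2-1)\le4$. The projection of $g$ onto $E_a$ has squared norm $kV/2$. So the compression of $\Sigma$ to $(E_+\oplus E_-)^\perp$ has trace at most $\frac k2\E_{\bar\pi}(2-V)\le C$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks, which proves the first claim.

For the second claim, consider the symmetric second difference in $z$ of the expected output of one neuron. If $V\ge1$, then $\norm g^2\ge k/2$, so the noise in the pre-activation has standard deviation at least $s/2$. The smoothed ReLU then has a bounded second derivative, and the second difference is $O((g\cdot z)^2)$. These neurons contribute $O(z^\top\Sigma z)=O(1/k)$ in total. The neurons with $V<1$ have mass $O(1/k)$, and each has second difference $O(|g\cdot z|)=O(1)$.
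\end{proof}

\subsection{The empirical minimizer}

\begin{lemma}\label{lem:close}
With probability at least $1-n^{-1/4}$, every empirical minimizer satisfies $\E_Q|\hat f-\bar f|\le Ck^{-3/2}$, both for $Q=P$ and for every $Q=\tQ_z$ with $\norm z\le1/\sqrt k$.
\end{lemma}
\begin{proof}
Let $\bar p=e^{-\beta y\bar f}/\E_Pe^{-\beta y\bar f}$. By Lemma~\ref{lem:pop}, on each cluster $\beta y\bar f$ is an $O(1)$-Lipschitz function of $\xi$, and its law is the same on all clusters. Gaussian concentration gives $\E_P\bar p^{\,4}+\E_P\bar p^{\,-4}\le C$.

For $f\in\cf$ let $Y_f=\beta y(f-\bar f)$. First-order optimality of $\bar f$ gives $\E_P[\bar p\,Y_f]\le0$. Let $\Psi(t)=\frac13\min\{t^2,|t|\}-t$. This function is $2$-Lipschitz, vanishes at $0$, and satisfies $\Psi(t)\le e^{-t}-1$. Write $\hat\E$ for the sample average and $Y=Y_{\hat f}$. Optimality of $\hat f$ gives $\hat\E[\bar p\,e^{-Y}]\le\hat\E[\bar p]$, so $\hat\E[\bar p\,\Psi(Y)]\le0$. By symmetrization, and contraction applied to $\Psi$ and then to $\phi$,
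\[
\E\sup_{f\in\cf}\big|(\E_P-\hat\E)[\bar p\,\Psi(Y_f)]\big|\le C\beta\sqrt{\frac{k\,\E_P[\bar p^{\,2}(1+\norm x^2)]}n}\le C\beta\sqrt{\frac{k(1+\sigma^2)}n}\le\frac{Cd}{\sqrt n}.
\]
By Markov's inequality, with probability at least $1-n^{-1/4}$,
\[
\tfrac13\E_P[\bar p\min\{Y^2,1\}]\le\E_P[\bar p\,\Psi(Y)]+\E_P[\bar p\,Y]\le Cd\,n^{-1/4}\le Cd^{-4}.
\]
Let $p'=dQ/dP$. We have $|Y|\le\min\{|Y|,1\}(1+|Y|)$, and $\norm Y_{L^4(P)}\le C\beta\sqrt k$ because $|g\cdot e_j|\le\sqrt k$. By Cauchy--Schwarz, H\"older's inequality and \eqref{eq:dens},
\[
\E_Q|Y|\le\big(\E_P[\bar p\min\{Y^2,1\}]\big)^{1/2}\big(\E_P[p'^2\,\bar p^{\,-1}(1+|Y|)^2]\big)^{1/2}\le Cd^{-2}\beta\sqrt k .
\]
Divide by $\beta$ and use $k\le d$.
\end{proof}

We can now finish the proof. Let $\norm z=1/\sqrt k$. By Lemmas~\ref{lem:pop}, \ref{lem:close} and~\ref{lem:neuron2},
\[
\tilde\gamma-\frac Ck\le\tfrac12\big(\E_{\tQ_z}[y\hat f]+\E_{\tQ_{-z}}[y\hat f]\big)\le\tilde\gamma-c\,\E_{\hat\pi}\frac{h_z^2+h_{-z}^2}2\le\tilde\gamma-c\,\E_{\hat\pi}(g\cdot z)^2 .
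\]
This holds for every such $z$. Hence $\norm{\E_{\hat\pi}gg^\top}_\op\le C$, and $\hat f$ is $L$-Lipschitz with $L=O(1)$.

On every cluster, the mean of $y\bar f$ equals $\E_P[y\bar f]$. By Jensen's inequality and Lemma~\ref{lem:primal}, this is at least $\Gamma(\bar f)\ge\tilde\gamma-C/k$. By Lemma~\ref{lem:close}, the mean of $|\hat f-\bar f|$ on each cluster is at most $C/\sqrt k$. So for large $k$, the mean of $y\hat f$ on each cluster is at least $3\gamma_*/4$. Gaussian concentration gives
\[
P[y\hat f(x)\le\gamma_*/2]\le e^{-c/\tau^2}\le e^{-ck}.
\]
Outside this event, every perturbation of norm at most $\gamma_*/(2L)$ leaves the prediction correct. In the original scale this radius is $c\sqrt d$. \qed

\end{document}
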